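# The price of a pointwise guarantee for nearest neighbor classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive nearest neighbor rule of Balsubramani, Dasgupta, Freund and Moran is likely to be correct at every query of large "advantage". We determine what this guarantee costs any learner that offers it. For each distribution and query we define a quantity called the *resistance*. Where it is small, every learner with the guarantee errs, even one that knows the distribution. Where it is larger by a constant factor, a simple wrapper adds the guarantee to an arbitrary learner without disturbing its correct predictions.

These bounds give a necessary and sufficient condition for the guarantee, at a given rate, to be compatible with universal consistency. Every regular rate is the threshold for some metric measure space, and in Hilbert space no rate is possible. In $\mathbb R^D$, the guarantee forces excess risk of order at least $n^{-4/(D+4)}$ on a fixed pair of Gaussians.

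## 1 Introduction

We study the learners that share the main guarantee of the adaptive nearest neighbor rule (AKNN) of [BDFM19]. That rule enlarges a ball around the query $x$ until the labels inside lean significantly one way. Its analysis assigns to $x$ a local margin $\mathrm{adv}(x)$. Call a learner *$(a,\delta)$-faithful* if, for every distribution and every $x$ with $\mathrm{adv}(x)\ge a$, it returns the Bayes label with probability at least $1-\delta$. By Theorem 1 of [BDFM19], AKNN on $n$ points is $(C\log(n/\delta)/n,\delta)$-faithful in every separable metric space.

The other properties of AKNN leave room for improvement. Its consistency is proved only under a differentiation condition, and its rates on smooth problems deteriorate with the dimension. Other learners do better in each respect. How much of this improvement is available to a learner that remains faithful?

The obstacle is as follows. Suppose a ball around $x$ votes clearly for the wrong label, and the points closer to $x$ offer little evidence for the right one. The sample could then have come from a second distribution, in which the vote is right and $x$ has large advantage. A faithful learner must therefore follow the vote.

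We show that this is the only obstacle, provided the inner evidence is measured with the best monotone weighting of the neighbors. We call the resulting quantity the *resistance* at $x$. At confidence $\delta=1/n$, our lower and upper bounds in terms of resistance match up to absolute constants, for every distribution and every query (Theorems 1 and 2). We then use them to settle the two questions above, on rates (Theorem 4) and on consistency (Theorems 5–7).

### 1.1 Relation to other work in nonparametric estimation

Chaudhuri and Dasgupta [CD14] give distribution-specific upper and lower bounds for $k$-NN, and [BDFM19] gives query-specific upper bounds for AKNN. Samworth [Sam12] obtains the rate $n^{-4/(D+4)}$ for nearest neighbor rules with nonnegative weights on smooth distributions. These results concern particular algorithms. Our lower bounds assume nothing about how the learner works.

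Cérou and Guyader [CG06] showed that $k$-NN can be inconsistent in a separable metric space. Pestov [Pes25] recently proved that, in a complete separable space, $k$-NN is consistent for all distributions exactly when the differentiation condition holds for all measures. The OptiNet rule of Hanneke, Kontorovich, Sabato and Weiss [HKSW21] is consistent in every separable space, so one might hope to combine it with AKNN. Theorem 5 says exactly when this can be done, and Theorem 7 shows that Pestov's boundary applies to every faithful learner. The examples for Theorems 6 and 7 adapt constructions of Preiss and Pestov [Pre83, Pes25].

Our change of measure is in the spirit of the constrained risk inequality of Brown and Low [BL96]. Cai, Low and Zhao [CLZ07] found a related conflict between pointwise and global minimax risk over Besov classes. Our upper bound uses isotonic projection [RWD88] and offset symmetrization [LRS15].

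**Organization.** Sections 2 and 3 give the definitions and the algorithm. Section 4 treats finite samples and Section 5 treats consistency. The proofs are in Appendix A, and the uniform convergence bound they need is in Appendix B.

## 2 Setup

Let $(\mathcal X,d)$ be a separable metric space. Data are i.i.d. from a distribution $P$ on $\mathcal X\times\{\pm1\}$, with marginal $\mu$, bias $\eta(x)=\mathbb E[Y\mid X=x]$ and Bayes classifier $g^*=\mathrm{sign}(\eta)$. Identifying sets with their indicators, write
$$\mu(w)=\mathbb E\,w(X),\qquad \nu(w)=\mathbb E\,Yw(X).$$

A learner $g_n$ uses $n$ points and may randomize or abstain. Abstention counts as an error. Its expected excess risk satisfies
$$\mathcal E(g_n)\ge\int|\eta(x)|\,\Pr[g_n(x)\ne g^*(x)]\,d\mu(x),$$
with equality if it never abstains. We put $\ell_n=(\log n)/n$.

Balls are closed and centered at the query $x$ unless stated otherwise, and $B(x,\infty)=\mathcal X$. The bias of a ball $B$ is $\nu(B)/\mu(B)$, read as $\eta(x)$ when $B=\{x\}$ is null. Let $r_p(x)=\inf\{r:\mu(B(x,r))\ge p\}$.

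Take $x\in\mathrm{supp}(\mu)$ with $\eta(x)\neq0$. In [BDFM19], $\mathrm{adv}(x)$ is the supremum of $p\gamma^2$ over pairs such that all balls of radius at most $r_p(x)$ have bias of sign $g^*(x)$, and the largest has absolute bias at least $\gamma$. It is zero if $\eta(x)=0$ or there is no such pair. Taking $p=\mu(B)$ gives the equivalent form
$$\mathrm{adv}(x)=\sup\Big\{\frac{\nu(B)^2}{\mu(B)}:\ \mu(B)>0,\text{ every ball }B'\subseteq B\text{ has bias of sign }g^*(x)\Big\}.\tag{1}$$

A *kernel* at $x$ is a function $w:\mathcal X\to[0,1]$ that is a nonincreasing function of the distance to $x$. For a label $s$, let
$$G_s(w)=2s\nu(w)-\mu(w^2).$$
This is the squared loss saved by predicting $sw$ instead of $0$. The *unweighted* and *weighted evidence* for $s$ in a ball $B$ are
$$U_s(B)=\sup_{0\le t\le1}G_s(t1_B)=\frac{(s\nu(B))_+^2}{\mu(B)},$$
$$W_s(B)=\sup\{G_s(w): w\text{ is a kernel vanishing outside }B\},$$
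with $0/0=0$. Since $2s\eta w-w^2\le(s\eta)_+^2$, any balls $B'\subseteq B$ satisfy
$$U_s(B')\le W_s(B)\le\mu(B\cap\{s\eta>0\}).\tag{2}$$
A hat denotes the same quantity computed from the empirical distribution.

## 3 The veto algorithm

The algorithm takes the prediction of a base learner and decides whether to overrule it.

> **VETO.** The inputs are $n$ labeled points, a non-abstaining base learner $h_n$, and parameters $a>0$ and $0<\delta<1$. Set $\lambda=104\log(8n/\delta)/n$.
>
> At query $x$:
> 1. Let $s=h_n(x)$.
> 2. Find the smallest ball $B$ with $\widehat U_{-s}(B)>a/5$.
> 3. If there is one and $\widehat W_s(B)\le\lambda$, return $-s$. Otherwise return $s$.

The base learner may use the same sample. Step 2 is a one-sided AKNN search. In step 3, $n\widehat W_s(B)$ is the squared norm of the nonnegative, nonincreasing least squares fit of $sY_i$ against distance, over the points in $B$. After sorting, both steps take linear time.

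## 4 Pointwise resistance and rates of convergence

Let $\eta(x)\ne0$ and $\sigma=g^*(x)$. The *resistance* of $x$ at level $a>0$ is
$$\mathrm{res}_a(x)=\inf\{W_\sigma(B):\ U_{-\sigma}(B)>a\},$$
with $\inf\emptyset=\infty$. It is the evidence for the right label that can be collected before a ball votes strongly for the wrong one. By right-continuity in the radius, rational radii suffice, so it is measurable in $x$.

A ball with $U_{-\sigma}>0$ contains every ball appearing in (1). Hence
$$\mathrm{res}_a(x)\ge\mathrm{adv}(x).\tag{3}$$

### 4.1 Resistance-based finite-sample bounds

The first theorem holds for each fixed $P$, so it covers learners designed with full knowledge of $P$.

**Theorem 1 (Pointwise lower bound).** *Let $g_n$ be $(a,\delta)$-faithful. For any $P$ and any $x$ with $\eta(x)\neq0$, let $\rho=\mathrm{res}_{2a}(x)$. Then*
$$\Pr[g_n(x)=g^*(x)]\le\min\Big\{\delta+\sqrt{n\rho},\ \frac{2n\rho+\log2}{\log(1/\delta)}\Big\}.$$

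The proof invokes faithfulness only at an atom. Requiring the guarantee merely at almost every query would therefore not avoid the bound.

**Theorem 2 (Pointwise upper bound).** *Let $a\ge10\lambda$. For every base learner $h_n$, the VETO rule $g_n$ is $(a,\delta)$-faithful. Moreover, for every $P$ and every $x$ with $\mathrm{res}_{a/40}(x)>5\lambda$,*
$$\Pr[g_n(x)\ne g^*(x)]\le\Pr[h_n(x)\ne g^*(x)]+\delta.$$

For constant $\delta$ the two thresholds on the resistance differ by a factor of order $\log n$. For $\delta=1/n$ both are of order $\ell_n$. To compare risks, define
$$F(a,\rho)=\int|\eta(x)|\,1\{\mathrm{res}_a(x)\le\rho\}\,d\mu(x).$$

**Corollary 3 (Instance optimality).** *Let $n\ge16$. For every $P$, every $(a,1/n)$-faithful learner $f_n$ has*
$$\mathcal E(f_n)\ge\tfrac12F(2a,\ell_n/8).\tag{4}$$
*If $a\ge3120\,\ell_n$, then VETO with $\delta=1/n$ is $(a,1/n)$-faithful and*
$$\mathcal E(g_n)\le\mathcal E(h_n)+F(a/40,\,1560\,\ell_n)+1/n.\tag{5}$$
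*Consequently, for $a\ge\ell_n$ and $N=10^6n$, VETO with parameters $(80a,1/N)$ satisfies, for every $P$,*
$$\mathcal E(g_N)\le\mathcal E(h_N)+2\inf\{\mathcal E(f_n):f_n\text{ is }(a,1/n)\text{-faithful}\}+1/N.$$

*Proof.* When $\delta=1/n$ and $\rho\le\ell_n/8$, the second bound of Theorem 1 is at most $1/2$. Also $\lambda\le312\,\ell_n$. Integrating the two theorems gives (4) and (5). The last claim follows because $1560\,\ell_N\le\ell_n/8$. ∎

We have not optimized the constants. The weights, however, matter for the order of magnitude. Let $\mu$ be uniform on $[0,1]$ and let $\rho$ be small. Take $\eta(z)=\min(1,\sqrt{\rho/z})$ for $z\le1/4$ and $\eta(z)=-1$ beyond. At $x=0$ every ball has $U_+\le4\rho$, yet the kernel $\eta_+$ shows that the resistance is at least $\rho\log(1/(4\rho))$.

### 4.2 A comparison with parametric rates

Faithfulness imposes the curse of dimensionality on individual smooth distributions. This happens even if it is required only at a constant level of advantage.

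**Theorem 4 (Saturation).** *Let $\mathcal X=\mathbb R^D$ with the Euclidean metric. Suppose that, near some point $z$, the marginal has a density $p$ bounded away from zero and $f=\eta p$ is $C^2$. Suppose also that $f(z)=0$, while the gradient $\nabla f(z)$ and Laplacian $\Delta f(z)$ are nonzero. Then there is $a_0>0$ such that:*

1. *for fixed $\delta<1$, every $(a_0,\delta)$-faithful learner has $\mathcal E(g_n)=\Omega(n^{-4/(D+4)})$;*
2. *every $(a_0,1/n)$-faithful learner has $\mathcal E(g_n)=\Omega(\ell_n^{4/(D+4)})$.*

*The hypotheses hold for Gaussian classes $N(\pm m,I)$ with $m\ne0$ and unequal positive priors. For these distributions the second bound is attained.*

On the Gaussian example, linear discriminant analysis has excess risk $O(1/n)$. No amount of smoothness, and no correctly specified model, lets a faithful learner match this.

## 5 Universal consistency

The consistency theorem of [BDFM19] assumes the *differentiation condition*: for every bounded measurable $f$, the $\mu$-average of $f$ over $B(x,r)$ tends to $f(x)$ almost everywhere as $r\downarrow0$. We now find the exact condition for faithful learners.

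Call a sequence $(a_n)$ *attainable* on $(\mathcal X,d,\mu)$ if there are learners $g_n$, $(a_n,1/n)$-faithful for large $n$, such that $\mathcal E(g_n)\to0$ for every $P$ with marginal $\mu$.

Call $(a_n)$ *regular* if it tends to zero, is eventually nonincreasing and at least $3120\,\ell_n$, and satisfies $a_{\lfloor tn\rfloor}/a_n\to t^{-\beta}$ for some $\beta>0$ and all $t>0$. Examples are $C\ell_n$ for large $C$, and $n^{-\beta}$ for $0<\beta<1$.

For $0<q<1$, let $\kappa_q$ be the kernel that is $1$ at distances below $r_q(x)$, is $0$ at distances above it, and has $\mu(\kappa_q)=q$. It represents the nearest mass $q$, with ties shared. The density of a set $A$ in it is
$$D_q(x,A)=\mu(\kappa_q1_A)/q.$$

**Theorem 5 (Consistency criterion).** *A regular sequence $(a_n)$ is attainable on $(\mathcal X,d,\mu)$ if and only if, for every Borel set $A$,*
$$\sup_{\ell_n\le q\le a_n}D_q(x,A)\longrightarrow1\quad\text{in $\mu$-measure on }A.\tag{6}$$
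*Whenever it is attainable, it is attained by VETO with base learner OptiNet, which does not depend on $\mu$.*

The differentiation condition gives $D_q(x,A)\to1$ almost everywhere on $A$ as $q\to0$, and so implies (6). Condition (6) asks only for one good scale in each window $[\ell_n,a_n]$. A slower guarantee widens the windows, and the resulting hierarchy is strict.

**Theorem 6 (Every rate is a threshold).** *For each regular $(a_n)$ there is a compact metric measure space on which no sequence of order $O(a_n)$ is attainable, while every regular $(b_n)$ with $b_n/a_n\to\infty$ is attainable.*

On these spaces AKNN with $\delta=1/n$ is inconsistent for some $\eta$, whereas VETO is consistent for all $\eta$ and keeps a pointwise guarantee. In general, however, even an arbitrarily slow guarantee at a fixed confidence is too much.

**Theorem 7 (Incompatibility).** *Fix $0<\delta<1$.*

1. *There is a noiseless $P$ on separable Hilbert space, with Gaussian marginal, such that $\liminf\mathcal E(g_n)>0$ for every $a_n\to0$ and all $(a_n,\delta)$-faithful learners $g_n$.*
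2. *Let $\mathcal X$ be any complete separable space in which the differentiation condition fails for some probability measure. For every $a_n\to0$ there is a noiseless $P$ such that all $(a_n,\delta)$-faithful learners have $\limsup\mathcal E(g_n)\ge(1-\delta)/2$.*

Together with Theorem 5, this gives an equivalence for complete separable spaces. Such a space admits a learner that is consistent for all distributions and faithful at some vanishing rate if and only if the differentiation condition holds for all its probability measures.

## A Analysis and proofs

### A.1 Large deviation and duality bounds

The first lemma, proved in Appendix B, compares true and empirical evidence.

**Lemma 8.** *Fix $x$. With probability at least $1-\delta$, for both labels $s$, all balls $B$, and $V\in\{U,W\}$,*
$$V_s(B)\le4\widehat V_s(B)+\lambda,\qquad\widehat V_s(B)\le4V_s(B)+\lambda.$$

The second identifies $W_s(B)$ as the least squared cost of cancelling the bias toward $s$ in every ball inside $B$.

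**Lemma 9.** *$W_s(B)$ is the minimum of $\mu(u^2)$ over nonnegative $u\in L^2(\mu)$ satisfying*
$$s\nu(B')\le\mu(u1_{B'})\quad\text{for all balls }B'\subseteq B.\tag{7}$$

*Proof.* Let $u$ satisfy (7) and let $w$ be a kernel vanishing outside $B$. Each nonempty set $\{w>t\}$, $t\ge0$, is a ball inside $B$ or an increasing union of such balls. Integrating (7) over $t$ gives $s\nu(w)\le\mu(uw)$. Hence $G_s(w)\le\mu(2uw-w^2)\le\mu(u^2)$.

For equality, let $\mathcal K$ be the $L^2(\mu)$-closure of the nonnegative multiples of these kernels. It is a closed convex cone. Let $u$ be the projection of $s\eta$ onto $\mathcal K$. Then $u\ge0$, and $\langle s\eta-u,v\rangle\le0$ for all $v\in\mathcal K$, with equality at $v=u$. This gives (7) and $\mu(u^2)=G_s(u)$.

If $v$ is a nonnegative multiple of one of the kernels, then $G_s(v)\le G_s(\min(v,1))\le W_s(B)$, because $s\eta\le1$. By continuity, $G_s(u)\le W_s(B)$. ∎

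### A.2 Proof of Theorem 1

Assume $\rho<\infty$ and put $\sigma=g^*(x)$. Take any ball $B$ with $U_{-\sigma}(B)>2a$. Since $\sigma\eta<0$ on a set of positive mass, (2) gives $W_\sigma(B)<1$. Fix $t\in(W_\sigma(B),1)$.

Let $u$ be the minimizer in Lemma 9 for $s=\sigma$, and let $v=\min(u,1/2)$. The inequality $(u-1/2)_+\le u^2/2$ gives $\mu(u-v)<t/2$. Define a positive measure
$$\widetilde Q(dz,dy)=(1-\sigma y\,v(z))\,P(dz,dy)+\tfrac t2\,\mathrm{Dirac}_{(x,-\sigma)}.$$
Its total mass is $Z=1-\sigma\nu(v)+t/2\le2$. Let $Q=\widetilde Q/Z$, and define $\tilde\mu,\tilde\nu$ from $\widetilde Q$ as $\mu,\nu$ were defined from $P$.

*Under $Q$, the query has large advantage for $-\sigma$.* For each ball $B'\subseteq B$, (7) gives
$$\sigma\tilde\nu(B')=\sigma\nu(B')-\mu(v1_{B'})-t/2\le\mu(u-v)-t/2<0.$$
This includes $B'=\{x\}$, so $x$ is an atom with Bayes label $-\sigma$.

Put $b=-\sigma\nu(B)$, $m=\mu(B)$ and $\tau=\mu(v1_B)+t/2$. Then $-\sigma\tilde\nu(B)=b+\tau$ and $\tilde\mu(B)\le m+\tau$. Since $0<b\le m$, (1) yields
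$$\mathrm{adv}_Q(x)\ge\frac{(b+\tau)^2}{Z(m+\tau)}\ge\frac{b^2}{2m}>a.$$
By faithfulness, the event $H=\{g_n(x)=\sigma\}$ has probability at most $\delta$ under $Q$.

*The two distributions are close.* We have $dP/dQ\le Z/(1-\sigma yv)$, and $-\log(1-r)\le r+r^2$ for $|r|\le1/2$. Therefore
$$\mathrm{KL}(P\|Q)\le(Z-1)+\sigma\nu(v)+\mu(v^2)\le2t.$$
Pinsker's inequality gives $\Pr_P(H)\le\delta+\sqrt{nt}$. Data processing for the indicator of $H$ gives $\Pr_P(H)\log(1/\delta)\le2nt+\log2$. Taking the infimum over $t$ and $B$ finishes the proof. ∎

### A.3 Proof of Theorem 2

Work on the event of Lemma 8, and let $\sigma=g^*(x)$.

Suppose $\mathrm{adv}(x)\ge a$. By (1), and Lemma 9 with $u=0$, some ball $B^*$ has $U_\sigma(B^*)>a-\lambda$ and $W_{-\sigma}(B^*)=0$. Thus
$$\widehat U_\sigma(B^*)>(a-2\lambda)/4\ge a/5>\lambda,\qquad\widehat W_{-\sigma}(B^*)\le\lambda.$$

If $h_n(x)=-\sigma$, step 2 finds a ball inside $B^*$, and step 3 overrules the prediction.

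If $h_n(x)=\sigma$, step 2 cannot stop inside $B^*$, where $\widehat U_{-\sigma}\le\lambda$ by (2). Any larger ball has $\widehat W_\sigma\ge\widehat U_\sigma(B^*)>\lambda$, so the prediction stands. In both cases the output is $\sigma$, which proves faithfulness.

Finally, suppose a correct base prediction is overruled using a ball $B$. Then $U_{-\sigma}(B)>(a/5-\lambda)/4\ge a/40$ and $W_\sigma(B)\le5\lambda$. Hence $\mathrm{res}_{a/40}(x)\le5\lambda$. ∎

### A.4 Proof of Theorem 4

We use the mean value inequality: the Lebesgue average of $f$ over $B(x,r)$, minus $f(x)$, lies between the infimum and supremum of $r^2\Delta f/(2D+4)$ on that ball.

*Lower bounds.* Swapping labels if needed, assume $\Delta f(z)<0$. There are $R,c_0,c_1>0$ such that $p\ge c_0$ on $B(z,2R)$ and
$$\nu(B(x,r))\le(f(x)-c_1r^2)\,\mathrm{vol}\,B(x,r)\qquad(x\in B(z,R),\ r\le R).$$
For small $h$, the set $S_h=\{x\in B(z,R):h/2\le f(x)\le h\}$ has volume $\Omega(h)$, because $\nabla f(z)\ne0$. Hence $\int_{S_h}|\eta|\,d\mu=\Omega(h^2)$.

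Let $x\in S_h$, with $h$ small enough that $r_0=\sqrt{h/c_1}\le R/2$. Then $\nu(B(x,R))$ is below a negative constant, so $U_-(B(x,R))>2a_0$ for some $a_0$ independent of $x$ and $h$. The function $u=(h/p)1_{B(x,r_0)}$ satisfies (7) for this ball and $s=+1$. Thus
$$\mathrm{res}_{2a_0}(x)\le h^2\,\mathrm{vol}\,B(x,r_0)/c_0=c_2h^{2+D/2}.$$
For the first claim, choose $h$ to make the right side $(1-\delta)^2/(4n)$. Theorem 1 gives error probability at least $(1-\delta)/2$ throughout $S_h$. For the second, make it $\ell_n/8$ and apply (4).

*The Gaussian example.* Here $f(x)=\pi\varphi(x-m)-(1-\pi)\varphi(x+m)$, where $\varphi$ is the standard normal density and $\pi$ is the prior of $+1$. At a zero $z$ of $f$, the two terms have a common value $c>0$. Then
$$\nabla f(z)=2cm\ne0,\qquad\Delta f(z)=-4c\langle z,m\rangle=2c\log\frac\pi{1-\pi}\ne0.$$

*Tightness.* Within distance $1/(1+|x|)$ of any $x$, we have $p\asymp p(x)$ and $|\Delta f|\le C(1+|x|)^2p(x)$. For a small constant $c'$, the averages of $f$ over balls of radius at most $c'|\eta(x)|^{1/2}/(1+|x|)$ are therefore within $|f(x)|/2$ of $f(x)$. By (1) and (3), for every $a$,
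$$\mathrm{res}_a(x)\ge c''p(x)(1+|x|)^{-D}|\eta(x)|^{2+D/2}.$$
So $\mathrm{res}_a(x)\le\rho$ implies $|\eta(x)|\le\tau(x):=C'\big(\rho(1+|x|)^D/p(x)\big)^{2/(D+4)}$.

Now $\eta(x)=\tanh(\langle x,m\rangle+b)$ for a constant $b$. Inside the slab $|\langle x,m\rangle+b|\le1$, both $p$ and $\tau$ vary by bounded factors along lines parallel to $m$. The integral of $|\eta|1\{|\eta|\le\tau\}$ along each such segment is $O(\tau^2)$. Outside the slab $|\eta|\ge\tanh1$, so the indicator itself is $O(\tau^2)$. Hence
$$F(a,\rho)=O\Big(\int p\,\tau^2\,dx\Big)=O(\rho^{4/(D+4)}).$$
By (5), VETO attains the second bound with any base learner of excess risk $O(1/n)$. ∎

### A.5 Proof of Theorem 5

*Sufficiency.* OptiNet has $\mathcal E(h_n)\to0$ for every distribution on a separable metric space [HKSW21]. By (5), it suffices to show that $F(a_n/40,1560\,\ell_n)\to0$.

Fix $h\in(0,1)$ and let $A=\{\eta\ge h\}$. Choose an integer $K$ with $Kh^2/8>1560$, and put $m=\lfloor n/K\rfloor$. For large $n$ we have $\ell_m\ge K\ell_n/2$ and $a_m\le2K^\beta a_n$. Let $\epsilon=\min\{h/4,1/(80K^\beta)\}$. By (6), for all $x\in A$ outside a set of vanishing mass, some $q\in[\ell_m,a_m]$ satisfies
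$$\mu(\kappa_q1_{A^c})\le\epsilon q\le a_n/40.$$

If $U_-(B)>a_n/40$, then $\mu(B\setminus A)>a_n/40$ by (2). So $B$ has radius at least $r_q(x)$, and $\kappa_q$ vanishes outside $B$. Since $\nu(\kappa_q)\ge(h-2\epsilon)q\ge hq/2$,
$$\mathrm{res}_{a_n/40}(x)\ge G_+(h\kappa_q/2)\ge h^2q/4>1560\,\ell_n.$$
The set $\{\eta\le-h\}$ is handled in the same way. Thus $\limsup F(a_n/40,1560\,\ell_n)\le h$, and $h$ was arbitrary.

*Necessity.* Suppose (6) fails for $A$. There are $\epsilon\in(0,1)$ and infinitely many $m$ for which
$$S_m=\{x\in A: D_q(x,A)\le1-\epsilon\text{ for all }q\in[\ell_m,a_m]\}$$
has mass at least $\epsilon$. Choose an integer $K$ with $2a_{Km}<\epsilon^2a_m/4$ for large $m$, and put $n=Km$. Let $\theta=\min\{\epsilon/2,(8K)^{-1/2}\}$. Define $\eta=\theta$ on $A$ and $\eta=-1$ elsewhere. For $x\in S_m$,
$$\nu(\kappa_q)\le-\epsilon q/2\qquad(\ell_m\le q\le a_m).\tag{8}$$

The kernel $\kappa_{a_m}$ is a convex combination of the indicators of the open and closed balls of radius $r_{a_m}(x)$. The map $(b,t)\mapsto b_+^2/t$ is convex, so one of these two balls has $U_-\ge\epsilon^2a_m/4>2a_n$. If it is the open ball, approximate it from inside. We obtain a closed ball $B$ of radius at most $r_{a_m}(x)$ with $U_-(B)>2a_n$.

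We claim that $u=\theta\kappa_{\ell_m}$ satisfies (7) for $s=+1$. This is clear for $B'=B$, since $\nu(B)<0$. A smaller ball $B'$ has mass $q<a_m$.

- If $q\ge\ell_m$, then $1_{B'}=\kappa_q$ almost everywhere, and (8) applies.
- If $q<\ell_m$, then $u=\theta\ge\eta$ on $B'$.

Lemma 9 now gives $\mathrm{res}_{2a_n}(x)\le\theta^2\ell_m\le\ell_n/8$ on $S_m$. By (4), every sequence of $(a_n,1/n)$-faithful learners has excess risk at least $\theta\epsilon/2$ infinitely often. ∎

### A.6 Proof of Theorem 6

Give $\{0,1,\dots,M_j\}$ the star metric $d_j$: the point $0$ is at distance $1$ from the others, which are at distance $2$ from each other. Let
$$\mathcal X=\prod_{j\ge1}\{0,\dots,M_j\},\qquad d(x,y)=\sup_j3^{-j}d_j(x_j,y_j).$$
This space is compact. Under $\mu$ the coordinates are independent, and $x_j$ is $0$ with probability $\epsilon_j$ and otherwise uniform on $\{1,\dots,M_j\}$. Write $m_j=\prod_{i<j}(1-\epsilon_i)/M_i$.

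Choose the parameters inductively. Given $m_j$, take $n_j>n_{j-1}$ so large that $a_{n_j}\ge\ell_{n_j}$ and $\epsilon_j:=a_{n_j}/m_j\le2^{-j-1}$. Set $M_j=\lceil2m_j(1-\epsilon_j)/\ell_{n_j}\rceil$, so that
$$\ell_{n_j}/4\le m_{j+1}\le\ell_{n_j}/2.$$

Let $C_j(x)$ be the cylinder fixing the first $j-1$ coordinates of $x$. If $x_j\ne0$, the balls around $x$ are as follows.

- The open ball of radius $3^{-j}$ is $C_{j+1}(x)$.
- For $3^{-j}\le r<2\cdot3^{-j}$, the ball $B(x,r)$ is $B_j:=C_{j+1}(x)\cup\{y\in C_j(x):y_j=0\}$.
- The ball of radius $2\cdot3^{-j}$ is $C_j(x)$.

*Unattainable rates.* Let $A$ consist of the points with no zero coordinate, so $\mu(A)\ge1/2$. For $x\in A$, the open ball of radius $3^{-j}$ has mass at most $\ell_{n_j}/2$. The sphere of that radius has mass $a_{n_j}$ and misses $A$. For any $C\ge2$ it follows that $D_q(x,A)\le1-1/C$ for all $q\in[\ell_{n_j},Ca_{n_j}]$. By Theorem 5, $(Ca_n)$ is unattainable, and hence so is any smaller sequence.

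*Attainable rates.* Now let $A$ be any Borel set. Almost every $x\in A$ has finitely many zero coordinates and, by martingale convergence, satisfies $\mu(A^c\mid C_j(x))\to0$. Fix such an $x$. For large $j$ we have $\mu(C_j(x))=cm_j$ and $\mu(B_j)\le2ca_{n_j}$, for a constant $c=c(x)$. Here $c\ge1$, since $0$ is the likeliest value of each coordinate.

For $\mu(B_j)<q\le cm_j$, the kernel $\kappa_q$ is a convex combination of $1_{B_j}$ and $1_{C_j(x)}$. Hence
$$1-D_q(x,A)\le2ca_{n_j}/q+\mu(A^c\mid C_j(x)).\tag{9}$$

Given $n$, let $j$ be the largest index with $cm_j\ge\ell_n$, and set $q=\min(b_n,cm_j)\in[\ell_n,b_n]$. Then $j\to\infty$. Maximality gives $\ell_n>\ell_{n_j}/4$, so eventually $n\le5n_j$ and $b_n\ge b_{5n_j}$. Both $b_{5n_j}/a_{n_j}$ and $m_j/a_{n_j}$ tend to infinity. So $q/a_{n_j}\to\infty$, and the right side of (9) tends to zero. This proves (6) for $(b_n)$. ∎

### A.7 Proof of Theorem 7

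*Part 1.* Preiss [Pre81] constructs a Gaussian measure $\mu$ on separable Hilbert space and a Borel set $A$ with $\mu(A)>0$ such that
$$\mu(A\cap B(x,r))/\mu(B(x,r))\to0\quad\text{as }r\downarrow0,\text{ for almost every }x.$$
Label $A$ with $+1$ and its complement with $-1$. For almost every $x\in A$, all sufficiently small balls of positive radius have $\nu<0$, and $x$ is not an atom. Lemma 9 with $u=0$ gives $\mathrm{res}_{2a_n}(x)=0$ for large $n$. By Theorem 1 and Fatou's lemma, $\liminf\mathcal E(g_n)\ge(1-\delta)\mu(A)$.

*Part 2.* We use the following known consequence of the hypothesis ([Pre83, AQ06]; see [Pes25, Sections 2 and 3]). There is a nonempty closed set $Z$ such that, for every open $O$ meeting $Z$, every $M$ and every $t>0$, there are $M$ closed balls with centers in $O\cap Z$ and radii below $t$ that share a point, none containing the center of another.

We build a tree of closed balls centered in $Z$, starting with one ball of radius $1$ at level $0$. Suppose level $j$ consists of $T_j$ disjoint balls. Put $h_j=2^{-j-2}/T_j$, and choose $n_j>n_{j-1}$ with $2a_{n_j}<h_j/6$. Choose $M\ge2$ so that $T_{j+1}=MT_j$ satisfies
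$$1/T_{j+1}\le\min(h_j/2,\ 2^{-j}/n_j).$$

In each level-$j$ ball $B(c,r)$, the quoted fact supplies points $x_1,\dots,x_M\in Z\cap B(c,r/10)$ and a *hub* $z$ such that
$$0<d(x_i,z)<\min\{r/10,\ d(x_i,x_l)\}\qquad(l\ne i).$$
Its children are the balls $B(x_i,t)$, where $t>0$ is so small that $t<d(x_i,z)$ and $d(x_i,z)+3t<d(x_i,x_l)$ for all $i\ne l$. The children are disjoint, lie in the parent, and miss $z$. By the triangle inequality, for any $x$ in a child, the ball $B(x,d(x,z))$ lies in the parent and misses the other children.

By completeness, each branch of the tree converges to a point. Put mass $1/2$, labeled $+1$, on the limit of a uniformly random branch. Put mass $h_j$, labeled $-1$, on each level-$j$ hub. The hubs have total mass $1/2$, and no hub is a branch limit, so this defines a noiseless distribution.

Let $x$ be a branch limit and $z$ its level-$j$ hub. The ball $B=B(x,d(x,z))$ contains $z$ and at most $1/T_{j+1}$ other mass. Therefore
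$$U_-(B)\ge\frac{(h_j/2)^2}{3h_j/2}>2a_{n_j},\qquad W_+(B)\le\frac{2^{-j}}{n_j},$$
the second by (2). Theorem 1 gives $\mathcal E(g_{n_j})\ge(1-\delta-2^{-j/2})/2$. ∎

## B Uniform convergence of weighted neighborhood averages

### B.1 Formal statement

The analysis of AKNN controls label averages over all balls around $x$ at a cost of $\log(n/\delta)$. The same cost covers all monotone weightings of the neighbors.

**Theorem 10.** *Fix $x$ and let $L=\log(8n/\delta)/n$. With probability at least $1-\delta$, every kernel $w$ at $x$ satisfies*
$$\max\{|\hat\nu(w)-\nu(w)|,\ |\hat\mu(w)-\mu(w)|\}\le4\sqrt{L\,(\hat\mu(w^2)+\mu(w^2))}.$$

### B.2 Proof of Theorem 10

For independent uniform signs $\epsilon_i$, let
$$V=\sup_{v_1\ge\dots\ge v_n\ge0}\ \sum_i(\epsilon_iv_i-v_i^2).$$
We first show that $\mathbb Ee^{V/2}\le2n$.

Split the indices into blocks $[2^j,2^{j+1})$, for $0\le j\le\lfloor\log_2n\rfloor$. Let $M_j\ge0$ be the largest initial partial sum of the signs in block $j$, allowing the empty sum. Summation by parts bounds the sum of $\epsilon_iv_i$ over the block by $v_{2^j}M_j$. Monotonicity gives $\sum_iv_i^2\ge\sum_j2^{j-1}v_{2^j}^2$. Maximizing over each $v_{2^j}$ separately,
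$$V\le\sum_jM_j^2/2^{j+1}.$$
The summands are independent. By Hoeffding's maximal inequality, each is stochastically dominated by a standard exponential variable. Thus $\mathbb Ee^{V/2}\le2^{\lfloor\log_2n\rfloor+1}\le2n$.

Next, let $\xi(y)$ be one of $y,-y,1,-1$, and set
$$T=\sup_v\big\{(\widehat P-P)(\xi v)-\hat\mu(v^2)-\mu(v^2)\big\},$$
where $v$ ranges over nonnegative multiples of kernels. Step functions with rational radii and heights give the same supremum, so $T$ is measurable.

Use Jensen's inequality to replace $P$ by an independent second sample. The quadratic terms are unchanged when corresponding points of the two samples are swapped, so random swaps insert uniform signs into the linear terms. Split the supremum between the two samples, and sort each by distance to $x$. Each part is then bounded by a variable distributed as $V$. By Cauchy–Schwarz,
$$\mathbb Ee^{nT/4}\le\mathbb Ee^{V/2}\le2n.$$
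Markov's inequality gives $\Pr[T>4L]\le\delta/4$. With probability at least $1-\delta$, we therefore have $T\le4L$ for all four choices of $\xi$. Substituting $v=tw$ and optimizing over $t\ge0$ gives the theorem. ∎

### B.3 Proof of Lemma 8

Work on the event of Theorem 10. For a kernel $w$, put $m=\mu(w^2)$ and $\hat m=\hat\mu(w^2)$. Applying the theorem to the kernel $w^2$, and using $w^4\le w^2$,
$$\hat m-m\le4\sqrt{L(m+\hat m)}\le(m+\hat m)/3+12L.$$
So $\hat m\le2m+18L$. Applying the theorem to $w$,
$$2|\hat\nu(w)-\nu(w)|\le8\sqrt{L(m+\hat m)}\le(m+\hat m)/6+96L\le m/2+99L.$$
It follows that
$$4\widehat G_s(w/4)=2s\hat\nu(w)-\hat m/4\ge2s\nu(w)-m-104L=G_s(w)-\lambda.$$
The argument is symmetric in the true and empirical distributions. The classes of kernels defining $U_s(B)$ and $W_s(B)$ are both closed under $w\mapsto w/4$, so taking suprema proves the lemma. ∎
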